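# Scaling Laws of SignSGD and Adam under Label Noise: Can Any Schedule Match SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass signSGD and Adam in the power-law random features (PLRF) model with noisy labels, feature decay $\alpha>1/2$ and target decay $\beta<1/2$. With $M$ parameters and $N$ steps, we prove that their excess risk is at least $(MN)^{-\frac{2\alpha+2\beta-1}{4\alpha+2\beta}-o(1)}$, a strictly worse compute-optimal slope than that of SGD. The bound concerns the discrete algorithms, with no ODE or SDE approximation. It covers every split of the compute budget and every non-exploding schedule whose peak is polynomially below the maximal learning rate. A constant learning rate attains it when $\alpha+2\beta>1$. The cause is a *noise-spreading effect*: coordinatewise normalization injects noise into flat directions, where the drift cannot remove it. For Adam, the obstruction holds for every fixed $\beta_2<1$ and disappears when $\beta_2=1-1/N$.

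## 1 Introduction

The loss of a large model falls as a power of training compute (Kaplan et al., 2020), so an optimizer that changes the exponent eventually matters more than any constant factor. The PLRF model is the standard setting in which this exponent can be computed, and for SGD it is well understood (Paquette et al., 2024; Lin et al., 2024).

Kim, Song and Yun (2026) carried this program over to signSGD through an ODE approximation. With noiseless labels, they found slopes that match or exceed those of constant-rate SGD, and they conjectured that Adam behaves like signSGD. With noisy labels they treated only a constant learning rate. Yet language modeling has an irreducible loss, and in that situation SGD owes its best slope to learning-rate decay. This raises the question: *once the schedule is tuned, do signSGD and Adam scale at least as well as SGD?*

We show that they do not.

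### 1.1 Our Contribution

1. We prove a lower bound for signSGD and Adam over all admissible schedules and all model sizes. It separates both methods from SGD throughout Phase Aa of Kim et al. (Theorem 1).
2. We prove a matching upper bound when $\alpha+2\beta>1$ (Theorem 2). There the two methods have the same optimal slope, which establishes a noisy-label form of the Adam conjecture. Scheduling does not improve this slope.
3. We show that Adam recovers the slope of SGD when $\beta_2=1-1/N$ (Theorem 3).
4. For methods that see only gradient signs, we prove a weaker bound with no condition on the schedule. It still separates them from SGD for $\beta\ge0$ (Theorem 4).

### 1.2 Related Work

**Scaling law theory.** Our SGD baseline is due to Lin et al. (2024). Li et al. (2026) and Bordelon and Mori (2026) optimize SGD schedules under a stability cap. Zhang et al. (2026) derive scaling laws for quantized SGD.

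**SignSGD dynamics.** Xiao et al. (2025) identified the arcsine noise covariance and derived risk curves for well-conditioned data. Kim et al. (2026, Appendix L) predicted the learning rate and slope of Theorem 2 for constant-rate signSGD. Wang et al. (2026) analyze an SDE for *diagonal* features with label noise and find that signSGD matches or beats SGD. With a Gaussian sketch we find the opposite.

**Adam and its second moment.** Wilson et al. (2017) and Karimireddy et al. (2019) observed that adaptive and signed updates leave the span of the gradients, which can hurt generalization. Reddi et al. (2018) showed that a fixed $\beta_2$ can bias the update, whereas our obstruction is a variance. The choice $\beta_2=1-1/N$ appears in Défossez et al. (2022).

**Techniques.** We use martingale approximation (Gordin, 1969) and Hermite lower bounds for kernel matrices (Oymak and Soltanolkotabi, 2020). That smooth maps nearly preserve Kolmogorov widths is an idea from approximation theory (Cohen and DeVore, 2016). Theorem 4 adapts the information-constrained lower bounds of Barnes et al. (2020) and Acharya et al. (2023).

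## 2 Problem Setup

### 2.1 Notation

Limits are taken as $M\to\infty$. Constants $c,C>0$, and those hidden in $\lesssim$, depend only on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le M^{o(1)}Y$ w.o.p., uniformly in time and coordinate indices.

### 2.2 Model

Put $a=2\alpha$ and $b=2\alpha+2\beta$. We work in Phase Aa, where $a>1$ and $1<b<a+1$. Let $H=\operatorname{diag}(j^{-a})_{j\le d}$ and $w^*_j=j^{-\beta}$, with $d\ge4M$. Samples are
$$x\sim\mathcal N(0,H),\qquad y=x\cdot w^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
with $\xi$ independent of $x$ and $\sigma>0$ fixed. The sketch $S\in\mathbb R^{M\times d}$ has i.i.d. $\mathcal N(0,1/M)$ entries. The excess risk is $L(\theta)=|H^{1/2}(S^{\mathsf T}\theta-w^*)|^2$.

**Adam and signSGD.** Start from $\theta_0=m_0=v_0=0$. Step $k$ uses the gradient $g_k=2(Sx_k\cdot\theta_{k-1}-y_k)Sx_k$ of a fresh sample. Coordinatewise,
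$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad \theta_k=\theta_{k-1}-\gamma_kU_k,$$
where $U_k=\hat m_k/\sqrt{\hat v_k}$, $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$. As in Kim et al., the damping is zero.

Except in Theorem 3, *Adam* means fixed $0\le\beta_1<\sqrt{\beta_2}<1$. This includes $(0.9,0.999)$ and $(0.9,0.95)$. *SignSGD* is the case $\beta_1=\beta_2=0$.

### 2.3 Representation of the Result

Compute is $\mathfrak f=MN$. A deterministic schedule, which may depend on $M$ and $N$, is **admissible** if

- **(A1)** $0\le\gamma_k\le M^{-1/2-\delta}$ for some fixed $\delta\in(0,1]$;
- **(A2)** $\mathbb E\max_{k\le N}L(\theta_k)\le M^{o(1)}$.

The rate $M^{-1/2}$ is the maximal one in Kim et al., at which the noise floor is of order one. Condition (A2) excludes runs whose loss grows polynomially during training. No shape or monotonicity is assumed.

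We compare the slopes
$$\mu_{\rm sign}=\frac{b-1}{a+b}\quad<\quad\mu_{\rm SGD}=\frac{b-1}{1+\max(a,b)}.$$
Lin et al. (2024, Theorem 4.2) show that SGD with geometric decay from a rate $\gamma\le c$ has risk
$$M^{1-b}+(N\gamma)^{(1-b)/a}+\min\{M,(N\gamma)^{1/a}\}/N$$
up to logarithms, with high probability over $S$. This gives the slope $\mu_{\rm SGD}$. They average over targets with uncorrelated coordinates, which covers our target by the sign symmetry in Appendix B.

## 3 Analyzing SignSGD and Adam

Set $G=\sqrt MS$, $Z=GH^{1/2}$, $\vartheta=\sqrt M\theta$ and $\eta_k=\sqrt M\gamma_k\le M^{-\delta}$. On $\mathbb R^M$ we use $\langle p,q\rangle=\frac1M\sum_ip_iq_i$ and its norm $\|\cdot\|$, so $Z^*=Z^{\mathsf T}/M$. On $\mathbb R^d$ we use the Euclidean norm $|\cdot|$. Define
$$e(\vartheta)=Z^*\vartheta-H^{1/2}w^*,\qquad \ell=\sqrt{|e|^2+\sigma^2},\qquad h=Ze,\qquad\rho=h/\ell .$$
Then $L=|e|^2$. Write $x=H^{1/2}\omega$. The gradient is a constant multiple of $rz$, where $z=Z\omega$ and $r=\omega\cdot e-\xi$. The pair $(z,r/\ell)$ is Gaussian with cross-covariance $\rho$.

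Let $\mathbb E_k$ condition on the model and the first $k$ samples, which generate $\mathcal F_k$; for $k<0$ put $\mathbb E_k=\mathbb E_0$. For Adam put $W=\lceil\log^2M\rceil$ and $\bar W=pW$, with $p$ a large constant. For signSGD put $\bar W=1$. With $\eta_k=0$ outside $[1,N]$, define
$$F_k=\mathbb E_{k-\bar W}U_k,\qquad \zeta_k=\sum_{j=k}^{k+\bar W-1}\eta_j(\mathbb E_k-\mathbb E_{k-1})U_j,\qquad u_k=\vartheta_k-\sum_{j=k+1}^{k+\bar W-1}\eta_j(\mathbb E_kU_j-F_j).$$
Then $u_N=\vartheta_N$, and exactly
$$u_k=u_{k-1}-\underbrace{\eta_kF_k}_{\text{drift}}-\underbrace{\zeta_k}_{\text{noise}}.\tag{1}$$
Cauchy–Schwarz gives $\|U_k\|_\infty\le C$. Hence $\zeta_k$ and $u_k-\vartheta_k$ have sup norm $O(\hat\eta_k)$, where $\hat\eta_k=\sum_{|j-k|\le\bar W}\eta_j$. We write $e_k,\ell_k,h_k,\rho_k$ for the values at $u_k$, and set $t_k=\sum_{j\le k}\eta_j$ and $\tau_k=\eta_k/\ell_{k-1}$.

The two terms of (1) differ in dimension.

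1. **Noise.** Let $\mathsf C$ be the correlation matrix of $z$. Its least eigenvalue is $M^{1-a+o(1)}$. But its off-diagonal entries stay $(\log M)^{-C}$ away from $\pm1$, so all entrywise powers beyond a polylogarithmic order dominate $I/2$. Expanding the arcsine gives $\mathbb E\,\mathrm{sign}(z)\mathrm{sign}(z)^{\mathsf T}=\frac2\pi\arcsin\mathsf C\succeq(\log M)^{-C}I$. The approximation $\arcsin x\approx x$ misses this. Appendix D proves the analogue for Adam.
2. **Drift.** The drift is nonlinear, and its nonlinear part is too large to discard over polynomially many steps. Appendix E shows instead that the whole drift stays close to a low-dimensional subspace. It therefore cannot cancel noise of full rank.

## 4 Main Results

### 4.1 Lower Bound for Every Admissible Schedule

**Theorem 1.** *Run signSGD or Adam with any $N=N(M)\ge1$ and any admissible schedule. For every $\epsilon>0$, with probability tending to one over $S$,*
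$$\mathbb E[L(\theta_N)\mid S]\ \ge\ (MN)^{-\mu_{\rm sign}-\epsilon}.$$

### 4.2 Compute-Optimal Result

**Theorem 2.** *Suppose $\alpha+2\beta>1$. Run signSGD or Adam with $\gamma_k=M^{1/2-b}$ and $N=\lceil M^{a+b-1}\rceil$. This schedule is admissible, and $\mathbb EL(\theta_N)\le\mathfrak f^{-\mu_{\rm sign}+o(1)}$.*

**Comparison.** To reach risk $n^{1-b}$, these methods need at least $n^{\min(a,b)-1-o(1)}$ times the compute of SGD. At $(\alpha,\beta)=(1,1/4)$ their optimal slope is $1/3$, against $3/7$ for SGD. As $\alpha\to\infty$ the two slopes tend to $1/2$ and $1$.

### 4.3 Effect of Scaling $\beta_2$

**Theorem 3.** *Run Adam with $\beta_1=0$ and $\beta_2=1-1/N$. For every $\epsilon>0$ there are $N=N(M)$ and an admissible schedule such that $\mathbb EL(\theta_N)\le\mathfrak f^{-\mu_{\rm SGD}+\epsilon}$ for large $M$.*

### 4.4 Arbitrary Sign-Based Methods

**Theorem 4.** *Let each $\theta_k$ be an arbitrary function of $\mathrm{sign}(g_1),\dots,\mathrm{sign}(g_k)$. For every $\epsilon>0$ and large $M$, with probability at least $1/4$,*
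$$L(\theta_N)\ge\mathfrak f^{-\mu_{\rm bit}-\epsilon},\qquad\mu_{\rm bit}=\frac{b-1}{b+\min(2,\alpha+1/2)}.$$

For $\beta\ge0$ we have $\mu_{\rm bit}<\mu_{\rm SGD}$. In that range, unstable steps, adaptive schedules and iterate averaging cannot close the gap for signSGD.

## 5 Discussion: Why Does Scheduling Not Help?

**Mechanism.** The following heuristic explains the exponent. Risk $n^{1-b}$ requires learning $n$ features, which takes $\sum_k\eta_k\gtrsim n^a$. By Cauchy–Schwarz, $\sum_k\eta_k^2\gtrsim n^{2a}/N$, whatever the shape of the schedule. Isotropic noise adds variance $\sum_k\eta_k^2/M$ to the coefficient of each slow feature. This costs risk $n^{1+a}/(MN)$, so we need $MN\gtrsim n^{a+b}$. SGD escapes because most of its noise lies along the leading features, where the drift quickly removes it.

**Role of $\beta_2$.** With fixed $\beta_2$, Adam's denominators keep fluctuating, differently in each coordinate. These fluctuations move noise from sharp directions into flat ones. A growing memory suppresses them. This agrees with reports that small batches need a larger $\beta_2$ (Porian et al., 2024), although we prove nothing about language models.

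## 6 Conclusion

With label noise and a Gaussian sketch, coordinatewise normalization with a fixed memory lowers the compute-optimal slope. We determined that slope for signSGD and Adam when $\alpha+2\beta>1$, and separated it from the slope of SGD on all of Phase Aa. Letting the second-moment memory grow with training removes the loss.

# Supplementary Materials

## Overview of Appendix

Appendix A lists limitations and Appendix B collects tools. Appendix C expands the drift, Appendix D bounds the noise, and Appendix E shows that the drift is low-dimensional. Appendices F–I prove Theorems 1–4.

## A Limitation and Future Work

We treat batch size one, Gaussian label noise and Phase Aa. Theorem 1 concerns the last iterate, and we do not know whether (A1) implies (A2). For $\alpha+2\beta\le1$ we prove the separation from SGD but no matching upper bound. The $M^{o(1)}$ factors deteriorate as $\beta_2\to1$, so the theorems do not locate the scale at which the gap becomes visible. The noiseless Adam conjecture is not addressed.

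## B Preliminaries

**Conventions.** Whenever we analyze the dynamics, $N$ is polynomial in $M$ and all variables have polynomially bounded moments. So $\prec$ bounds by deterministic quantities pass to conditional expectations. We omit additive errors that can be made $O(M^{-D})$ for any fixed $D$, and call them *negligible*.

**Random signs.** Flipping column $j$ of $G$ together with $w_j^*$ leaves the law of the run unchanged. We may therefore give $w^*$ i.i.d. signs independent of $Z$. Let $\Pi$ be a $\sigma(Z)$-measurable orthogonal projection of rank at least $m/2$, supported on the coordinates $(m,4m]$. Then $|\Pi H^{1/2}w^*|^2$ has mean $\gtrsim m^{1-b}$ and variance $\lesssim m^{1-2b}$ given $Z$. Hence
$$|\Pi H^{1/2}w^*|^2\gtrsim m^{1-b}\quad\text{with probability }1-O(1/m).\tag{2}$$
Taking $m=M$ and $\Pi$ orthogonal to the range of $Z^*$ gives
$$\min_\theta L(\theta)\gtrsim M^{1-b}\quad\text{with probability }1-o(1).\tag{3}$$

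**Martingales.** Let $X_k=\mathcal T_kX_{k-1}+\Delta_k$ in a Hilbert space, with $X_0=0$. Suppose the $\mathcal T_k$ are predictable contractions and the $\Delta_k$ are martingale differences with $|\Delta_k|\prec c_k$, for deterministic $c_k$. Then
$$|X_k|\prec\Big(\sum_{j\le k}c_j^2\Big)^{1/2}.\tag{4}$$
This follows by iterating the 2-smoothness inequality $\|X+\Delta\|_{L^q}^2\le\|X\|_{L^q}^2+C_q\|\Delta\|_{L^q}^2$, valid for $q\ge2$ when $\mathbb E[\Delta\mid X]=0$.

**The sketch.** Let $Z_{>m}$ be $Z$ with its first $m$ columns set to zero, and let $D_i=|Z_{i\cdot}|^2$. Given $n\le M\le n^a$, define the *tail* $Z_1=Z_{>n}$, the *head* $Z_0=Z-Z_1$, and
$$\kappa=\sqrt{n/M}\ \ge\ n^{(1-a)/2}.$$

**Lemma B.1.** *W.o.p., (a)–(d) hold for all $0\le m\le M$ and $i\ne i'$.*

- *(a) $\|Z_{>m}\|\lesssim(1+m)^{-a/2}$, and the rows of $Z_{>m}$ have length $\prec(1+m)^{(1-a)/2}$.*
- *(b) $(\log M)^{-C}\le\operatorname{dist}(Z_{i\cdot},\mathbb RZ_{i'\cdot})\le|Z_{i\cdot}|\le(\log M)^C$.*
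- *(c) The first $\lfloor M/4\rfloor$ columns of $G$ define a map into $(\mathbb R^M,\|\cdot\|)$ with singular values in $[1/3,2]$.*
- *(d) For $m\ge1$, some subspace of dimension at most $2m$, determined by $Z$, is within sup-norm distance $\prec m^{-a/2}|y|$ of every $Zy$. The same holds with $Z_0$ in place of $Z$.*
- *(e) If a subspace $V\subset\mathbb R^M$ is independent of $Z_1$, then $\|Z_1^*|_V\|\lesssim n^{-a/2}\sqrt{(n+\dim V)/M}$ with probability at least $1-e^{-n/2}$.*

*Proof.* A standard Gaussian matrix $G'$ with $k$ rows satisfies $\|G'\Sigma^{1/2}\|_{\rm op}\le\sqrt{\operatorname{Tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$. This gives (a), (e) and the upper bound in (b). The distance in (b) is at least $k^{-a/2}$ times a $\chi_{k-1}$ variable; take $k=\lceil\log^2M\rceil$. Part (c) is the standard singular value bound.

For (d) we use the theorem of Carl and Pajor (1988) in dual form. If a matrix has $M$ rows of length at most one, then some $m$-dimensional subspace is within sup-norm distance $C\sqrt{\log(2M)/m}$ of its image of the unit ball. Apply this to $Z_{>m}$ and add the first $m$ columns. ∎

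Fix $1\le m\le M/4$. Splitting $Z$ at column $m$ and using (a) and (c) gives
$$\|\rho\|_\infty\prec\sqrt m\,\|\rho\|+m^{(1-a)/2}.\tag{5}$$
Let $\vartheta^{(m)}$ be the shortest vector whose error $e$ vanishes on the first $m$ coordinates. The same two facts give
$$\|\vartheta^{(m)}\|\lesssim m^{1/2-\beta},\qquad|e(\vartheta^{(m)})|\lesssim m^{(1-b)/2}.\tag{6}$$

## C Expansion of the Drift

**Goal.** We express $F_k$ through smooth functions of $\rho$, and show that $\rho$ soon becomes small.

### C.1 A Smooth Version of the Update

Within $O(W)$ steps, $\ell$ changes by a factor $1+o(1)$. We measure residuals in units of its value at any one of these steps. For Adam and $k\ge W$, put
$$\tilde m=(1-\beta_1)\sum_{j<W}\beta_1^j\,r_{k-j}z_{k-j,i},\qquad\tilde v=(1-\beta_2)\sum_{j<W}\beta_2^j(r_{k-j}z_{k-j,i})^2 .$$
Given the past, each product $|rz_i|$ is below $M^{-\epsilon}$ with probability at most $M^{-\epsilon/3}$. Using any fixed number of terms, we get $1/\tilde v\prec1$. So some $\Lambda=M^{o(1)}$, larger than every power of $\log M$, bounds all $|r|$, $|z_i|$ and $1/\tilde v$ w.o.p.

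Pass each $r$ and $z_i$ through a bounded, smooth, odd, nondecreasing cutoff that equals the identity on $[-\Lambda,\Lambda]$. Define $\mathcal U(r,z)=\tilde m\,\chi(\tilde v)$, where $\chi$ is smooth and $0\le\chi(v)\le v^{-1/2}$, with equality for $v\ge1/\Lambda$. Then $|\mathcal U|\le C$, and the cutoffs can be chosen so that every derivative of fixed order is at most $M^{o(1)}$. W.o.p., $U_{k,i}=\mathcal U(r,z_{\cdot,i})$ up to a negligible error.

Let $\psi_i(\rho_i)$ be the mean of $\mathcal U$ over i.i.d. Gaussian pairs with variances $1,D_i$ and covariance $\rho_i$. Given all absolute values, the signs of the products $rz$ are independent, with means $\tanh(\rho_i|rz|/(D_i-\rho_i^2))$. Every term of $\tilde m$ thus contributes with the sign of $\rho_i$. Keep only the term $j=0$, on the event that $|r|$, $|z|/\sqrt{D_i}$ and $\tilde v/D_i$ are of order one. This gives
$$\rho_i\psi_i(\rho_i)\ge c\rho_i^2/\sqrt{D_i}.\tag{7}$$
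For signSGD, $\psi_i(\rho_i)=\frac2\pi\arcsin(\rho_i/\sqrt{D_i})$, and (7) holds too. In both cases $P=\operatorname{diag}(\psi_i'(0))$ satisfies $\|P\|,\|P^{-1}\|\prec1$, and $|\psi_i(\rho_i)-P_{ii}\rho_i|\prec|\rho_i|^3$.

### C.2 Removing the Memory

**Lemma C.1.** *For $k>2\bar W$,*
$$F_k=\sum_I\varepsilon_I\,\mathbb E'\,\Psi_I\big(\rho(\vartheta^I),\varsigma^I\big)+O_\prec(M^{-p\delta}).$$
*The sum has $O(1)$ terms, and the signs $\varepsilon_I$ add up to one. The expectation $\mathbb E'$ is over auxiliary randomness. The points satisfy $\|\vartheta^I-u_{k-1}\|_\infty\lesssim\hat\eta_k$, and $\varsigma^I\in\mathbb R^{\bar W}$ has entries $O(\hat\eta_k)$.*

*The maps $\Psi_I$ depend only on $Z$, are odd in $\rho$, and satisfy $\Psi_I(\rho,0)=\psi(\rho)$. Each derivative $B$ of fixed order, with $q$ derivatives in $\rho$, satisfies*
$$\|B(y_1,\dots,y_q)\|\prec\|y_1\|\,\|y_2\|_\infty\cdots\|y_q\|_\infty.\tag{8}$$
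*For signSGD this is asserted when $\|\rho\|_\infty\le M^{-c}$. At $(\rho,\varsigma)=0$ we have $B=B^0+B^1$, where $B^0$ depends only on $Z_0$ and $B^1$ satisfies (8) with an extra factor $n^{1-a}$.*

*Proof.* For signSGD take one term, with $\Psi=\psi$ and $\vartheta^I=u_{k-1}$. The tail contributes $O_\prec(n^{1-a})$ to $D_i$, which gives the last claim.

For Adam, rerun the steps after $k-\bar W$ on fresh samples. Use $\mathcal U$ as the update, and cut off $z_l$ inside inner products. In units of $\ell_\circ=\ell(\vartheta_{k-\bar W})$, the residuals solve
$$r_l=r_l^\circ-\sum_{j<l}\varsigma_j\langle z_l,U_j\rangle,\qquad\varsigma_j=\eta_j/\ell_\circ,$$
where $r_l^\circ$ is the residual at the starting point. Each inner product is an average over $i$ of a smooth function of $r$ and $z_{\cdot,i}$. The right side has Lipschitz constant $\prec M^{-\delta}$ in $r$, so the rerun changes the conditional mean of $U_k$ negligibly. By implicit differentiation and Hölder's inequality, all derivatives of $U_k$ of fixed order in $(z,r^\circ,\varsigma)$ are $\prec1$. Here one $z$-direction is measured in $\|\cdot\|$ and the others in $\|\cdot\|_\infty$.

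Divide the $\bar W$ steps into $p$ blocks of length $W$, and multiply the step sizes of each block by a parameter in $[0,1]$. The mixed derivative in all $p$ parameters is $\prec M^{-p\delta}$. By inclusion–exclusion, up to this error,
$$F_k=\sum_{\emptyset\ne I\subset[p]}(-1)^{|I|+1}\,\mathbb E'[U_k\text{ with zero step sizes on the blocks in }I].$$
Let $\vartheta^I$ be the position during the last block of $I$. That block fills the memory of $\mathcal U$ with gradients taken at $\vartheta^I$. From its start onward we may use the unit $\ell(\vartheta^I)$, because the cutoffs are inactive w.o.p.

So $U_k$ is a fixed function $\mathcal H(z,r^\circ,\varsigma^I)$, odd in $r^\circ$, of i.i.d. Gaussian pairs with cross-covariance $\rho(\vartheta^I)$. Let $\Psi_I$ be its mean. Gaussian integration by parts gives $\partial_\rho\Psi_I[y]=\sum_l\mathbb E\,\partial_{r_l^\circ}\partial_{z_l}\mathcal H[y]$, and iterating proves (8).

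At $\rho=0$, define $B^0$ by replacing $z=Z\omega$ with $Z_0\omega$. The difference $Z_1\omega$ is centered, independent of the other variables, and has sup norm $\prec n^{(1-a)/2}$. A second-order Taylor expansion bounds $B^1$. ∎

We take $p$ so large that the error in Lemma C.1 is negligible.

### C.3 The Correlation $\rho$ Becomes Small

With $\Delta^I=\vartheta^I-u_{k-1}$, we have $\ell_{k-1}\rho(\vartheta^I)=(1+O(\hat\eta_k))(h_{k-1}+ZZ^*\Delta^I)$. Put $A=Z^*PZ$. Then (1) and Lemma C.1 give
$$e_k=(1-\tau_kA)e_{k-1}-Z^*\zeta_k-\tau_k(AZ^*\Delta_k+Z^*f_k),\tag{9}$$
$$\|\Delta_k\|\lesssim\hat\eta_k,\qquad\|f_k\|\prec(\|\rho_{k-1}\|_\infty^2+\hat\eta_k)(\|h_{k-1}\|+\hat\eta_k).$$
Also $F_k=\psi(\rho_{k-1})+O_\prec(\hat\eta_k)$. The function $\ell$ has gradient $\rho$ and bounded Hessian, so (7) yields
$$\ell_k\le\ell_{k-1}-M^{-o(1)}\eta_k\|\rho_{k-1}\|^2-\langle\rho_{k-1},\zeta_k\rangle+O_\prec(\hat\eta_k^2).\tag{10}$$
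For a product $\Phi=\prod_j(1-\tau_jA)$ with $t=\sum_j\tau_j$, spectral calculus gives $\|Z\Phi y\|\prec\|Zy\|$ and
$$\|\Phi Z^*\|\prec(1+t)^{-1/2},\qquad\|A\Phi\|+\|Z\Phi Z^*\|\prec(1+t)^{-1},\qquad\|A\Phi Z^*\|\prec(1+t)^{-3/2}.\tag{11}$$

Fix $0<\epsilon_0\le\delta/100$ and put $t_*=M^{10\epsilon_0}$.

**Lemma C.2.** *There is $c>0$ such that w.o.p. the following holds. If $t_k\ge t_*$ and $\max_{j\le k}\ell_j\le M^{\epsilon_0}$, then $\|\rho_k\|_\infty\le M^{-c}$.*

*Proof.* Consider a stretch of steps ending at $k$ with total step size about $t_*/2$. On it, $\sum\hat\eta_j^2\prec M^{-0.9\delta}$. By (10) and (4), $\sum\eta_j\|\rho_{j-1}\|^2\prec M^{\epsilon_0}$. So $\|h_j\|\prec M^{-3.5\epsilon_0}$ at some step $j$ of the stretch.

Solve (9) from $j$. By (4), all interval sums of $\zeta$ in the stretch are $\prec M^{-0.45\delta}$. Summation by parts and (11) bound the noise term by the same amount. Hence
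$$\|h_l\|\prec M^{-3.5\epsilon_0}+\max_{j<i\le l}\|f_i\|\qquad(j\le l\le k).$$
While $\|h\|\le M^{-3\epsilon_0}$, inequality (5) with $m=\lceil M^{3\epsilon_0}\rceil$ gives $\|\rho\|_\infty\le M^{-c}$. The next $f$ then has norm $\prec M^{-3\epsilon_0-c}$. Induction on $l$ finishes the proof. ∎

Let $\Omega$ be the event that $\max_k\ell_k\le M^{\epsilon_0}$ and that the w.o.p. bounds of Appendices B–D hold. By (A2) and Markov's inequality, $\mathbb P(\Omega^c)\le M^{-\epsilon_0}$.

## D The Noise-Spreading Effect

**Lemma D.1.** *Let $8n\le M\le n^a$ and $t_{l-1}\ge t_*$.*

- *(a) $|Z_1^*\zeta_l|\prec n^{-a/2}\kappa\,\hat\eta_l$.*
- *(b) Suppose $\eta_l\ge\hat\eta_l/\log^5M$. Let $\Pi$ be an $\mathcal F_{l-1}$-measurable orthogonal projection of rank at least $n/2$, supported on the coordinates $(n,2n]$. If $\mathcal E\in\mathcal F_0$ and $\mathbb P(\mathcal E)\ge c$, then*
$$\mathbb E\big[1_{\mathcal E}|\Pi Z^*\zeta_l|^2\big]\ge M^{-o(1)}n^{-a}\kappa^2\eta_l^2.$$

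*Proof of (a).* For signSGD, condition on $x$. Then $\langle G_{\cdot j},\mathrm{sign}\,z\rangle$ is an average of i.i.d. sub-Gaussian variables with mean $\sqrt{2/\pi}\,x_j/|x|$. For $j>n$ its $L^q$ norms are $O(j^{-a/2}+M^{-1/2})=O(M^{-1/2})$. Summing the squares with weights $j^{-a}$ gives the claim.

For Adam, replacing $z$ by $Z_0\omega$ changes $\mathcal U(r,z)$ by $O_\prec(\kappa)$ in sup norm. For fixed $r$, the resulting vector is independent of $Z_1$. Apply Lemma B.1(a),(e) and a union bound over a fine net of $\exp(O(\log^3M))$ points of $[-\Lambda,\Lambda]^W$. The same argument applies to $\partial_r\mathcal U$. Uniformly on that cube,
$$|Z_1^*\mathcal U(r,z)|+|Z_1^*\partial_r\mathcal U(r,z)|\prec n^{-a/2}\kappa.\tag{12}$$
This proves (a).

*Proof of (b).* **Freezing.** Evaluate all residuals from step $l$ onward at $\vartheta_{l-1}$, and call the resulting smooth updates $\tilde U_k$. Put $\varphi=\sum_{k=l}^{l+\bar W-1}\eta_k\mathbb E_l\tilde U_k$. By (12), replacing $\zeta_l$ with $\varphi-\mathbb E_{l-1}\varphi$ changes $Z_1^*\zeta_l$ by $O_\prec(n^{-a/2}\kappa\hat\eta_l^2)$, which is of lower order. For signSGD, simply take $\varphi=\eta_lU_l$.

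Given $\mathcal F_{l-1}$ and $r_l$, the coordinate $\varphi_i$ is a function of $z_{l,i}$ alone, bounded by $C\hat\eta_l$.

**Hermite expansion.** Suppose $\|\rho(\vartheta_{l-1})\|_\infty\le M^{-c}$. This fails with probability at most $M^{-\epsilon_0}$. Conditioning on $r_l$ then changes the covariances of $z_l$ by at most $M^{-2c}$.

Let $\mathsf C$ be the conditional correlation matrix. By Lemma B.1(b) and diagonal dominance, its entrywise powers satisfy $\mathsf C^{\odot j}\succeq I/2$ for all $j>q_0=(\log M)^C$. All lower powers are positive semidefinite. In terms of normalized Hermite coefficients,
$$\operatorname{Var}\Big(\sum_iy_i\varphi_i\Big)=\sum_{j\ge1}\sum_{i,i'}y_i\hat\varphi_i(j)\,\mathsf C_{ii'}^j\,y_{i'}\hat\varphi_{i'}(j)\ge\frac12\sum_iy_i^2\sum_{j>q_0}\hat\varphi_i(j)^2.\tag{13}$$

**Adam sometimes takes a sign step.** Let $\epsilon_1=(\log M)^{-C'}$ with $C'$ large. The normalized residuals $r_k/\ell(\vartheta_{k-1})$ are i.i.d. standard Gaussians, independent of $\mathcal F_0$. Consider the event that the $l$th one lies in $[1,2]$, while the previous $\lceil C\log(1/\epsilon_1)\rceil$ have modulus at most $\epsilon_1^2$. Its probability is $\exp(-O((\log\log M)^2))=M^{-o(1)}$.

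W.o.p., all features and normalized residuals are polylogarithmically bounded. On both events, the past contributes at most $\epsilon_1^2$ to $\tilde v$ at step $l$, in every coordinate. Therefore
$$\varphi_i(z)-\varphi_i(-z)\ge c\eta_l\qquad\text{for }z\in[\epsilon_1,2\epsilon_1].$$
The term $k=l$ supplies this amount. Later terms are nonnegative, since $\tilde v$ is even in $z$ and $\tilde m$ is nondecreasing in $z$. For signSGD the inequality is immediate.

Let $\pi_i$ be the projection of $\varphi_i$ onto polynomials of degree at most $q_0$. Its $L^2$ norm is $O(\hat\eta_l)$. The Nikolskii and Markov inequalities for polynomials give $|\pi_i'|\le(\log M)^C\eta_l$ within one standard deviation of the mean. For large $C'$, this gives $|\pi_i(z)-\pi_i(-z)|\le c\eta_l/2$ on $[\epsilon_1,2\epsilon_1]$. Hence $\|\varphi_i-\pi_i\|_{L^2}^2\ge M^{-o(1)}\eta_l^2$.

By (13), the conditional covariance matrix of $\varphi$ dominates $M^{-o(1)}\eta_l^2I$ on a part of $\mathcal E$ of probability $M^{-o(1)}$. Finally, Lemma B.1(c) gives $\|Z\Pi\|_F^2/M^2\gtrsim n^{1-a}/M=n^{-a}\kappa^2$. ∎

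## E The Drift Is Low-Dimensional

**Goal.** Let $8n\le M\le n^a$ and $0<\epsilon<a-1$. Fix a step $k_0$ with $t_{k_0}\ge t_*$ and $T:=t_N-t_{k_0}\le n^{a-\epsilon}$. Put $Q=\sum_{k>k_0}\hat\eta_k^2$. Let $\mathcal G_0=\sigma(Z_0)$, and let $\mathcal G_1$ be either $\sigma(Z)$ or $\mathcal F_{k_0}$.

**Proposition E.1.** *Let $R\ge1$. Suppose that for each $1\le m\le n$, some $\mathcal G_1$-measurable subspace of dimension less than $m$ is within $Rm^{-a/2}$ of $e_{k_0}$ on $\Omega$. Then there is a $\mathcal G_1$-measurable subspace $V\subset\mathbb R^d$ with $\dim V\le n/4$ and*
$$\mathbb E\Big[1_\Omega\operatorname{dist}\Big(Z_1^*\sum_{k>k_0}\eta_kF_k,\ V\Big)^2\Big]\prec n^{-a-\epsilon/2}(R^2+\kappa^2Q).$$

**Proof Overview.** We measure a process by how well fixed subspaces approximate it. The linear dynamics preserve this measure and the nonlinear terms contract it. Subspaces built from the head alone gain a factor $\kappa$ when tested against the tail.

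### E.1 Widths of a Process

Put $s=a/2-\epsilon/4>1/2$. For a process $X=(X_k)_{k_0<k\le N}$ and $i\in\{0,1\}$, define
$$\mathsf w^i_m(X)^2=\inf_V\ \mathbb E\Big[1_\Omega\sum_k\tau_k\operatorname{dist}(X_k,V)^2\Big],$$
where $V$ ranges over $\mathcal G_i$-measurable subspaces of dimension less than $m$. Call $\mathsf w_1^i(X)$ the *size* of $X$. Set
$$[X]_0=\sup_{m\ge1}m^s\mathsf w_m^0(X),\qquad[X]_1=\max_{1\le m\le n}m^s\mathsf w_m^1(X),\qquad[\![X]\!]=\inf_{X=X'+X''}\big(\kappa[X']_0+[X'']_1\big).$$

For sums of $M^{o(1)}$ terms, these quantities obey the triangle inequality up to a factor $M^{o(1)}$: add the subspaces. They do not increase under $\mathbb E'$, or under multiplication by a scalar process bounded by one. Also $[X]_1\lesssim\kappa^{-1}[\![X]\!]$.

A *piece of level $m$* is a process with values in a $\mathcal G_i$-measurable subspace of dimension $O(m)$. When $i=1$, every process counts as a piece of any level $m\ge n$. For a piece of level $m$, $[X]_i$ is at most $Cm^s$ times its size. Conversely, take differences of projections onto nearly optimal subspaces. This writes any $X$ as a sum of $O(\log M)$ pieces, of dyadic levels $m$ and sizes $\lesssim m^{-s}[X]_i$.

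**Lemma E.2 (products).** *Let $B$ be $\mathcal G_i$-measurable and satisfy (8). Let $Y_2,\dots,Y_q$ be processes of the form $Z_0y$ (if $i=0$) or $Zy$ (if $i=1$), with $|y|\le1$ and $\|Y_j\|_\infty\le M^{-c}$ on $\Omega$. Then, for some $c'>0$,*
$$[B(X,Y_2,\dots,Y_q)]_i\prec M^{-c'(q-1)}[X]_i.$$

*Proof.* Take differences of best sup-norm approximants in Lemma B.1(d). This writes each $Y_j$ as $O(\log M)$ pieces of dyadic levels $m$, with sup norms $\prec\min(M^{-c},m^{-a/2})\le M^{-c'}m^{-s}$. The last step uses $s<a/2$.

Decompose $X$ as well and expand $B$. Pieces of levels $m_1,\dots,m_q$ produce a piece of level $m_1\cdots m_q$. By (8), its size is $\prec M^{-c'(q-1)}(m_1\cdots m_q)^{-s}[X]_i$. There are only polylogarithmically many terms. ∎

Let $P^0$ be the head part of $P$ from Lemma C.1. It is diagonal and positive, with $\|P^0\|,\|(P^0)^{-1}\|\prec1$. Put $A_0=Z_0^*P^0Z_0$.

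**Lemma E.3 (linear dynamics).** *Let $y_k=(1-\tau_kA_0)y_{k-1}-\tau_kZ_0^*X_k-Z_0^*\zeta_k$, started from the first $n$ coordinates of $e_{k_0}$. Then*
$$[\![(Z_0y_{k-1})_k]\!]\prec R+\kappa\sqrt Q+[\![X]\!].$$

*Proof.* Cover the spectrum of $A_0$ by $[0,2^{-\log^2M}]$ and $O(\log^2M)$ intervals $(\lambda/2,\lambda]$. For a subspace $V$, let $\mathcal K(V)$ be the span of $A_0^j1_J(A_0)V$ over these intervals $J$ and $j\le\log^2M$. This enlarges the dimension by a polylogarithmic factor.

Every polynomial $\prod_l(1-\tau_lz)$ is bounded by one on the disc $|z-\lambda|\le\lambda$. Its Taylor series at $\lambda$ therefore converges at rate $2^{-j}$ on $(\lambda/2,\lambda]$. On the lowest interval the polynomial is negligibly far from one. So every product $\prod_l(1-\tau_lA_0)$ maps $V$ into $\mathcal K(V)$, up to a negligible relative error. The space $\mathcal K(V)$ does not depend on the random $\tau_l$.

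Without the noise term, expanding the square gives
$$|y_k|^2\le|y_{k-1}|^2-M^{-o(1)}\tau_k\|Z_0y_{k-1}\|^2+M^{o(1)}\tau_k\|X_k\|^2.$$
A martingale forcing adds only its squared length in expectation. So the size of the response is $\prec$ the size of the forcing, the length of the initial vector, or the root of the total squared noise, respectively.

Now treat the three inputs separately.

- A piece of $X$ produces a piece whose level and size are larger by at most $M^{o(1)}$. This holds for both $i$, and contributes $[\![X]\!]$.
- The initial vector splits into pieces of levels $m\le n$ and lengths $\lesssim Rm^{-a/2}$. Its response has $[\cdot]_1\prec R$.
- The coordinates $[m,2m)$ of $Z_0^*\zeta_k$ have length $\lesssim m^{-a/2}\hat\eta_k$. The noise response therefore has $[\cdot]_0\prec\sqrt Q$. ∎

**Lemma E.4 (tail).** *If $X$ is polynomially bounded on $\Omega$, then $[Z_1^*X]_1\prec n^{-a/2}[\![X]\!]$.*

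*Proof.* Write $X=X'+X''$. For $X''$ use $\|Z_1\|\lesssim n^{-a/2}$. The pieces of $X'$ lie in subspaces independent of $Z_1$. By Lemma B.1(e), the piece of level $m$ contributes at most
$$C\min(m,n)^s\cdot n^{-a/2}\sqrt{(n+m)/M}\cdot m^{-s}[X']_0\lesssim n^{-a/2}\kappa[X']_0,$$
because $s>1/2$. On the event where Lemma B.1(e) fails, $X$ itself contributes negligibly. ∎

### E.2 Proof of Proposition E.1

Let $Y_k=\ell_{k-1}F_k$, so that $\eta_kF_k=\tau_kY_k$. Let $h^i$ be the process $(Z_ie_{k-1})_k$, and write $Y=P^0h^0+Y'$. The quantity $\Theta=[\![h^0]\!]+[h^1]_1$ is finite.

**Nonlinear terms.** By Lemma C.2, on $\Omega$ we may replace each $\Psi_I$ by a Taylor polynomial at $(0,0)$ of high fixed degree. It has polylogarithmically many terms. By oddness, each contains a factor of $\rho$.

Substitute $\rho(\vartheta^I)=(y^0+y^1)/\ell(\vartheta^I)$, where $y^i=h^i+Z_iZ_i^*\Delta^I$. Lemma B.1(a) gives
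$$[Z_0Z_0^*\Delta^I]_0\lesssim\sqrt Q,\qquad[Z_1Z_1^*\Delta^I]_1\lesssim n^{s-a}\sqrt Q\le\kappa\sqrt Q.$$
The vector $y^1/\ell(\vartheta^I)$ has sup norm $\prec n^{(1-a)/2}$. So both vectors $y^i/\ell(\vartheta^I)$ are polynomially small in sup norm, and Lemma E.2 applies. There are three kinds of terms.

- A term containing $y^1$ has $[\cdot]_1\prec[y^1]_1$. To see this, put $y^1$ in the first slot.
- A term $B^1(y^0,\dots)$ has $[\cdot]_1\prec n^{1-a}\kappa^{-1}[\![y^0]\!]\le n^{(1-a)/2}[\![y^0]\!]$.
- A term $B^0(y^0,\dots)$ that is nonlinear, or carries a factor $\varsigma$, has $[\![\cdot]\!]\prec M^{-c}[\![y^0]\!]$.

The only remaining term is $(1+O(\hat\eta_k))P^0y^0$. Since the signs $\varepsilon_I$ add up to one,
$$[\![Y']\!]\prec[h^1]_1+M^{-c}\Theta+\kappa\sqrt Q,\qquad[\![Y]\!]\prec\Theta+\kappa\sqrt Q.\tag{14}$$

**Head.** The first $n$ coordinates of $e_k$ solve the recursion of Lemma E.3 with $X=Y'$. Hence
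$$[\![h^0]\!]\prec R+\kappa\sqrt Q+[\![Y']\!].\tag{15}$$

**Tail.** The other coordinates equal their initial values minus $Z_1^*\sum_l\zeta_l+\sum_l\tau_lZ_1^*Y_l$. The first sum is $\prec n^{-a/2}\kappa\sqrt Q$, by Lemma D.1(a) and (4). For the second, Cauchy–Schwarz gives, for every subspace $V$,
$$\operatorname{dist}\Big(\sum_{k_0<l\le k}\tau_lZ_1^*Y_l,V\Big)^2\lesssim T\sum_{l>k_0}\tau_l\operatorname{dist}(Z_1^*Y_l,V)^2.\tag{16}$$
With Lemma E.4 and $\|Z_1\|\lesssim n^{-a/2}$, we obtain
$$[h^1]_1\prec\sqrt{Tn^{-a}}\,(R+\kappa\sqrt Q)+Tn^{-a}[\![Y]\!].\tag{17}$$

**Closing the estimate.** Since $Tn^{-a}\le n^{-\epsilon}$, inequalities (14), (15) and (17) give $\Theta\prec R+\kappa\sqrt Q+M^{-c}\Theta$. Hence $[\![Y]\!]\prec R+\kappa\sqrt Q$. Apply Lemma E.4 at $m=\lceil n/4\rceil$, and then (16). The resulting bound is $Tn^{-2s}n^{-a}[\![Y]\!]^2$, and $Tn^{-2s}\le n^{-\epsilon/2}$. ∎

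## F Proof of Theorem 1

Let $n=\lceil(MN)^{1/(a+b)}\rceil$. Take $\epsilon<\min(a-1,(1-2\beta)/3)$. It suffices to prove the lower bound $n^{1-b-3\epsilon}$. By passing to subsequences, we may treat the following cases separately.

**Small models: $M<8n$.** Use (3).

**Large models: $M>n^a$.** Here $N\le n^b$. Let $m=\lceil n\log n\rceil$, and condition on $Z$ and the target signs outside $(m,2m]$. The samples carry mutual information at most $Nm^{1-b}/(2\sigma^2)=o(m)$ about the remaining $m$ signs. By Fano's inequality, with probability $1-o(1)$, the vector $S^{\mathsf T}\theta_N$ gets at least a quarter of them wrong. Each error costs at least $(2m)^{-b}$. Markov's inequality gives the statement conditional on $S$.

**Intermediate models: $8n\le M\le n^a$.** It suffices to show $\mathbb E[1_{\mathcal E}L(\theta_N)]\ge n^{1-b-2\epsilon-o(1)}$ for all $\mathcal E\in\mathcal F_0$ with $\mathbb P(\mathcal E)\ge c$. Choose $\epsilon_0$ so small that $t_*^2\le n^{1-2\beta-3\epsilon}$. We apply Proposition E.1 in one of two ways.

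*Short runs: $t_N\le n^{a-\epsilon}$.* Let $k_0$ be the first step with $t_{k_0}\ge t_*$. If there is none, put $k_0=N$; the sums below are then empty. Since $\|u_{k_0}\|\lesssim t_*$, the coordinates of $e_{k_0}$ from $m$ onward have length $\lesssim m^{(1-b)/2}+t_*m^{-a/2}$. So we may take $\mathcal G_1=\sigma(Z)$ and $R=Cn^{1/2-\beta}$.

*Long runs: $t_N>n^{a-\epsilon}$.* Choose $k_0$ with $T=n^{a-\epsilon}/2+O(1)$. Take $\mathcal G_1=\mathcal F_{k_0}$ and $R=M^{\epsilon_0}$, using the line through $e_{k_0}$ for $m\ge2$. Add this line to $V$. Since $Q\ge T^2/N$,
$$\kappa^2Q\gtrsim\frac{n^{1+2a-2\epsilon}}{MN}\ge n^{1-2\beta-2\epsilon}\ge R^2.$$

In both cases,
$$\Gamma:=n^{-a}(R^2+\kappa^2Q)\gtrsim n^{1-b-2\epsilon}.$$
Let $\Pi$ project onto the vectors supported on $(n,2n]$ and orthogonal to $V$. Its rank is at least $n/2$. Put
$$X=\Pi e_{k_0}-\Pi Z^*\sum_{l>k_0}\zeta_l .$$
By (1) and Proposition E.1,
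$$\mathbb E[1_\Omega|\Pi e_N-X|^2]\prec n^{-\epsilon/2}\Gamma.\tag{18}$$

We claim that $\mathbb E[1_{\mathcal E}|X|^2]\ge M^{-o(1)}\Gamma$. The summands of $X$ are orthogonal in $L^2$ on $\mathcal E$, so they can be bounded separately.

For short runs, (2) and the bound on $u_{k_0}$ give $|\Pi e_{k_0}|^2\gtrsim n^{1-b}\gtrsim n^{-a}R^2$ with probability $1-o(1)$. This proves the claim when $\kappa^2Q\le R^2$.

In all other cases $\kappa^2Q\gtrsim R^2$, and so $Q\ge M^c$. We have $Q\lesssim\log^4M\,(1+\sum_{l>k_0}\eta_l^2)$. The steps with $\eta_l<\hat\eta_l/\log^5M$ contribute at most $Q/\log^{10}M$ to this sum. Lemma D.1(b), summed over the other steps, proves the claim.

Finally, $|X|^2\prec\Gamma$ by Lemma D.1(a) and (4); for long runs, recall that $\Pi e_{k_0}=0$. So $\Omega^c$ contributes at most $M^{-\epsilon_0+o(1)}\Gamma$ to $\mathbb E|X|^2$. With (18),
$$\mathbb E[1_{\mathcal E}L(\theta_N)]\ge\mathbb E[1_{\mathcal E\cap\Omega}|\Pi e_N|^2]\ge M^{-o(1)}\Gamma.\qquad∎$$

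## G Proof of Theorem 2

Here $\eta_k=\eta=M^{1-b}$ and $t_N=M^a+O(1)$. Let $k_1$ be the first step with $t_{k_1}\ge t_*$, and write $t=t_k-t_{k_1}$. Put
$$\nu=\frac{b-1}{2a}<\frac12,\qquad E(t)=(1+t)^{-\nu}+\sqrt\eta.$$
For small $\epsilon_0$, we prove by induction on $k$ that w.o.p. $\ell_k\le C$, and that $|e_k|\le t_*^2E(t)$ for $k\ge k_1$.

For $t_k\le\eta^{-1/2}$ the first bound follows from (10) and (4). Afterwards it follows from the second. During the induction, $\tau_k$ is therefore comparable to $\eta$, and Lemma C.2 applies.

**Linear terms.** Solve (9) from $k_1$. Write $e_{k_1}=e(\vartheta^{(m)})+Z^*(u_{k_1}-\vartheta^{(m)})$, with $m$ of order $\min\{(1+t)^{1/a},M/4\}$. By (6) and (11), the initial term contributes $\prec t_*E(t)$ to $|e_k|$, and $\prec t_*(1+t)^{-1/2}E(t)$ to $\|h_k\|$.

By (4), $\|\sum_{j=l}^k\zeta_j\|\prec\sqrt{\eta(1+t_k-t_l)}$. Summation by parts and (11) bound the noise term by $O_\prec(\sqrt\eta)$. The terms $\Delta_l$ contribute $O_\prec(\eta)$.

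**Bound on $h$.** Lemma C.2 gives $\|f_l\|\prec M^{-c}(\|h_{l-1}\|+\eta)$. Convolution with $(1+t)^{-1}$ preserves the profile $(1+t)^{-\nu-1/2}+\sqrt\eta$ up to logarithms. By induction,
$$\|h_k\|\prec t_*\big((1+t)^{-\nu-1/2}+\sqrt\eta\big).$$

**Bound on $e$.** Since $\|\rho\|_\infty\prec|e|\lesssim\min(1,t_*^2E)$, we get
$$\|f_k\|\prec t_*(1+t)^{-\nu-1/2}+t_*^5\sqrt\eta\,E(t)^2.$$
Convolution with $(1+t)^{-1/2}$ gives
$$|e_k|\prec t_*E(t)+t_*^5\sqrt{\eta(1+t)}\,E(t)^2.$$
Now $\sqrt{\eta(1+t)}\,E(t)\lesssim\eta M^{a/2}=M^{1-\alpha-2\beta}$, a negative power of $M$. For small $\epsilon_0$ the induction closes.

Thus (A2) holds and $L(\theta_N)\prec t_*^4M^{1-b}$. Since $\epsilon_0$ is arbitrary and $\mathfrak f$ has order $M^{a+b}$, the theorem follows. ∎

## H Proof of Theorem 3

Let $N'=M^{\max(a,b)+\epsilon}$, $N=2\lceil N'M^\epsilon\rceil$ and $k_0=N/2$. Take $\eta_k=0$ for $k\le k_0$. Afterwards take
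$$s_k=M^a(1-1/N')^{k-k_0},\qquad\eta_k=4(s_{k-1}-s_k)=4s_{k-1}/N'\le4M^{-\epsilon}.$$
In this appendix $e_k=e(\vartheta_k)$, and gradients are normalized as $rz$. Stop the run when $L$ first exceeds $L(0)+1$. We will see that w.o.p. this never happens.

Let $P_k=\operatorname{diag}(\hat v_{k-1})^{-1/2}$ and $A_k=Z^*P_kZ$, both predictable. The gradients up to step $k_0$ are i.i.d., so $\hat v_{k_0-1,i}\gtrsim D_i$ w.o.p. This lower bound persists because $\beta_2^N\ge c$. All gradients are $\prec1$. So for $k\ge k_0$ we have $\|P_k\|,\|P_k^{-1}\|\prec1$ and $\|P_{k+1}-P_k\|\prec1/N$. Consequently,
$$e_k=(1-\eta_kA_{k-1})e_{k-1}-\eta_kA_k(r_k\omega_k-e_{k-1})+\eta_kZ^*O_\prec(1/N).$$

Fix a terminal step $k^*$. Put $s_k'=s_k-s_{k^*}$ and $y_k=(1+s_k'A_k)^{-1}e_k$, so that $y_{k^*}=e_{k^*}$. The linear part of the recursion for $y_k$ is
$$\mathcal T_k=(1+s_k'A_k)^{-1}(1-\eta_kA_{k-1})(1+s'_{k-1}A_{k-1}).$$

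**$\mathcal T_k$ is a contraction.** Let $\tilde y$ be $\mathcal T_ky$ with $A_k$ replaced by $A=A_{k-1}$. At an eigenvalue $\lambda$ of $A$, the multiplier lies in $[0,1-\frac34\eta_k\lambda]$. Hence
$$|\tilde y|^2\le|y|^2-\tfrac34\eta_k\,y\cdot Ay,\qquad\tilde y\cdot A\tilde y\le y\cdot Ay.$$
Put $J=s_k'A$ and $J'=s'_kA_k=J+J^{1/2}EJ^{1/2}$, where $\|E\|\prec1/N$. Then
$$\mathcal T_ky=\tilde y-(1+J')^{-1}J^{1/2}EJ^{1/2}\tilde y.$$
As quadratic forms, $J$ and $J'$ agree up to a factor $1+o(1)$. So $|J^{1/2}(1+J')^{-1}\tilde y|\le(1+o(1))|J^{1/2}\tilde y|$, and
$$|\mathcal T_ky|^2\le|\tilde y|^2+3\|E\|s_k'\,y\cdot Ay\le|y|^2,$$
because $s_k'\le N'\eta_k/4$.

**Forcing.** The martingale term in the recursion for $y_k$ has length
$$\prec\eta_k\|A_k(1+s_k'A_k)^{-1}\|_F\prec\eta_k\min\{\sqrt M/s_k',\ (1+s_k')^{-1/2}\},$$
since $A_k$ has rank at most $M$ and trace $\prec1$. The remaining errors sum to $\prec N^{-1}\sum_k\eta_k(1+s_k')^{-1/2}\prec N^{-1/2}$.

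Apply (4) with the second bound in the minimum. It gives $|e_{k^*}|\le|e(0)|+o(1)$ for every $k^*$. So w.o.p. the run is never stopped, and (A2) holds.

Now take $k^*=N$. By (6) with $m=\lfloor M/4\rfloor$, we have $|y_{k_0}|^2\prec M^{1-b}$. Use the first bound in the minimum while $s_k\ge1$, and the second afterwards. The squared martingale terms sum to $\prec M/N'\le M^{1-b}$. Thus $L(\theta_N)\prec M^{1-b}$, with $\mathfrak f\lesssim M^{1+\max(a,b)+2\epsilon}$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## I Proof of Theorem 4

Let $m=\lceil\mathfrak f^{1/(b+\min(2,\alpha+1/2))+\epsilon}\rceil$. If $M\le m$, use (3). Otherwise let $J=(m,2m]$ and condition on $Z$. Fix the target and a query point, and let $O=\mathrm{sign}(rz)$ be the observation.

Flipping the target sign $j\in J$ multiplies the density of a sample by
$$\Lambda_j=\exp\big(\pm\delta_j\omega_j\xi/\sigma^2-\delta_j^2\omega_j^2/(2\sigma^2)\big),\qquad\delta_j=2j^{-b/2}.$$
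Apply $x-1-\log x\le2(x-1)^2+4(x-1)^4/x$ at $x=\mathbb E[\Lambda_j\mid O]$. With Jensen's and Hölder's inequalities, the divergence between the original and flipped laws of $O$ satisfies
$$\mathrm{KL}_j\lesssim m^{-b}\,\mathbb E\big(\mathbb E[\omega_j\xi\mid O]\big)^2+m^{-2b}.$$

Conditioning also on $\xi$ and $\omega_{J^c}$ can only increase the right side. A standard Gaussian vector satisfies $|\mathbb E[\omega_J\mid\mathcal B]|^2\le2\log(1/\mathbb P(\mathcal B))$ for every event $\mathcal B$. The sign of $r$ adds at most $\log2$ to the entropy, so
$$\sum_{j\in J}\mathbb E\big(\mathbb E[\omega_j\xi\mid O]\big)^2\le2\sigma^2\Big(\log2+\sum_i\mathrm{Ent}(\mathrm{sign}\,z_i\mid\omega_{J^c})\Big).$$
Each conditional entropy is at most $C|Z_{i,J}|/|Z_{i,J^c}|$, by integrating the binary entropy of a Gaussian tail probability. By Lemma B.1, this is $\prec m^{(1-a)/2}$.

These bounds are uniform in the query point. By the chain rule, the divergences of the full transcripts, summed over $j\in J$, are at most
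$$M^{o(1)}Nm^{-b}\big(1+Mm^{(1-a)/2}\big)=o(m).$$
Here we used $N\le\mathfrak f/m$ and the choice of $m$.

By Pinsker's inequality, $S^{\mathsf T}\theta_N$ gets an expected fraction at least $1/2-o(1)$ of the signs in $J$ wrong. So with probability at least $1/4$, at least a quarter are wrong, and then $L(\theta_N)\gtrsim m^{1-b}$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
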